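# A One-State Proof that Tabular Policy Gradient has No Spurious Local Optima under State Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that, in a finite discounted Markov decision process with tabular policies, a local optimum or stationary point of the policy gradient objective is globally optimal if it visits every state. The proof imitates a better policy at the one state where that policy is furthest ahead, and solves a scalar inequality there. It uses no policy gradient theorem, performance difference lemma, occupancy measure, or Bellman optimality equation. The visitation condition cannot be dropped for directly parameterized policies, but tabular softmax policies do not need it.

## 1 Introduction

The objective that policy gradient methods maximize is not concave, even in a finite discounted *Markov decision process* (MDP). Xie et al. [n.d.] state that, for tabular policies, it nevertheless has no suboptimal local optima or stationary points, formalizing a result of Thomas [2014]. Their argument tacitly assumes that the current policy visits the state at which it is to be improved. We make the visitation assumption explicit, because the statement is false without one.

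The proofs of this theorem that we know follow three routes.

- The first combines the policy gradient theorem [Sutton et al., 2000] with the performance difference lemma [Kakade and Langford, 2002], or with a similar unrolling of the Bellman equation [Xie et al., n.d.; Scherrer and Geist, 2013; Agarwal et al., 2021; Hu et al., 2026].
- The second combines the policy gradient theorem with the Bellman optimality equation [Bhandari and Russo, 2024].
- The third passes to occupancy measures, in which the objective is linear, and maps the result back to policies [Zhang et al., 2020; Müller and Montúfar, 2022].

Each route first develops general results about discounted state distributions. We show that none of these results is needed. If we change the policy only at a state where its value lags furthest behind that of a competitor, then the Bellman equation at that state becomes a linear inequality in one unknown. Solving it rules out local optima and stationary points together, for both the direct and the softmax parameterization, and no gradient is ever computed.[1]

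[1] The ingredients have precedents. Moving towards a better policy at a single state is the direction used by Xie et al. [n.d.], who also start their unrolling from an initial state of largest value gap. Equation (2) below is a first-passage form of the line theorem of Dadashi et al. [2019]; see also Mansour and Singh [1999]. Step (b) is the usual estimate behind the contraction property of Bellman operators. The closest relative of Lemma 1 that we know is the analysis of simplex policy iteration by Ye [2011] and Scherrer [2016, Section 8]. It switches greedily at a state of largest *advantage*, and Scherrer bounds the gain by two applications of the performance difference identity. Our contribution is to make the change at the state of largest *value gap* itself, so that the whole argument takes place at that state.

## 2 Main Results

Consider an MDP with finite state set $\mathcal S$, action set $\mathcal A=\{1,\dots,|\mathcal A|\}$, transition probabilities $P(s,a,x)$, expected rewards $r(s,a)$, initial distribution $d^0$, and discount $\gamma\in[0,1)$. A tabular policy $\pi$ assigns to each state a probability vector $\pi(s)$ with entries $\pi(a|s)$. Its discounted value functions satisfy the Bellman equations

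$$
v^\pi(s)=\langle \pi(s),q^\pi_s\rangle,\qquad q^\pi(s,a)=r(s,a)+\gamma\sum_{x\in\mathcal S}P(s,a,x)\,v^\pi(x), \tag{1}
$$

where $q^\pi_s$ is the vector with entries $q^\pi(s,a)$ and $\langle\cdot,\cdot\rangle$ is the inner product. The objective is

$$
J(\pi)=\sum_{s\in\mathcal S}d^0(s)\,v^\pi(s).
$$

A policy $\pi$ is *optimal* if $v^\pi(s)\ge v^\sigma(s)$ for all states $s$ and policies $\sigma$. It is a *local optimum* if it is a local maximizer of $J$, not necessarily a strict one. It is *stationary* if $\langle\sigma-\pi,\nabla J(\pi)\rangle\le0$ for all policies $\sigma$.

Let $\tau_s$ be the first time $t\ge 0$ at which $S_t=s$. With the conventions $\gamma^0=1$ and $\gamma^\infty=0$, we set

$$
H^\pi(s)\coloneqq\mathbf E\left[\gamma^{\tau_s}\,\middle|\,S_0\sim d^0,\pi\right],
$$

and say that $\pi$ *visits* $s$ if $H^\pi(s)>0$. We call $x$ a *$\pi$-successor* of $s$ if $\gamma\,\pi(a|s)P(s,a,x)>0$ for some $a$. The states that $\pi$ visits are thus the support of $d^0$ and the states reached from it through $\pi$-successors.

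All of the work is in one lemma.

**Lemma 1.** *Let $\pi$ and $\sigma$ be policies. Suppose that the gap $v^\sigma-v^\pi$ equals $m>0$ at a state $s$ and is at most $m$ at every $\sigma$-successor of $s$. For $\alpha\in[0,1]$, let $\rho_\alpha$ agree with $\pi$ except that $\rho_\alpha(s)=(1-\alpha)\pi(s)+\alpha\sigma(s)$. Then*

$$
J(\rho_\alpha)-J(\pi)\ \ge\ \alpha(1-\gamma)\,m\,H^\pi(s).
$$

*Proof.* Let $\delta\coloneqq v^{\rho_\alpha}(s)-v^\pi(s)$ and $h(x)\coloneqq\mathbf E[\gamma^{\tau_s}\mid S_0=x,\pi]\in[0,1]$. The policies $\rho_\alpha$ and $\pi$ act identically before time $\tau_s$, so $\tau_s$ and the rewards preceding it have the same law under both. Splitting the return at $\tau_s$ and using the Markov property gives

$$
v^{\rho_\alpha}(x)-v^\pi(x)=h(x)\,\delta\qquad\text{for all }x\in\mathcal S. \tag{2}
$$

Put $\beta\coloneqq\gamma\sum_{a,x}\rho_\alpha(a|s)P(s,a,x)h(x)\in[0,\gamma]$. The Bellman equation at $s$ reads

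$$
\begin{aligned}
v^\pi(s)+\delta=\langle\rho_\alpha(s),q^{\rho_\alpha}_s\rangle
&\overset{\text{(a)}}{=}\langle\rho_\alpha(s),q^\pi_s\rangle+\beta\delta\\
&=(1-\alpha)v^\pi(s)+\alpha\langle\sigma(s),q^\pi_s\rangle+\beta\delta\\
&\overset{\text{(b)}}{\ge}(1-\alpha)v^\pi(s)+\alpha\left(v^\sigma(s)-\gamma m\right)+\beta\delta\\
&=v^\pi(s)+\alpha(1-\gamma)m+\beta\delta.
\end{aligned}
$$

Here (a) substitutes (2) into (1). Step (b) holds because, by (1) and the hypothesis on successors,

$$
v^\sigma(s)-\langle\sigma(s),q^\pi_s\rangle=\gamma\sum_{a,x}\sigma(a|s)P(s,a,x)\left(v^\sigma(x)-v^\pi(x)\right)\le\gamma m.
$$

Hence $\delta\ge\alpha(1-\gamma)m/(1-\beta)\ge\alpha(1-\gamma)m$. Averaging (2) over $d^0$ gives $J(\rho_\alpha)-J(\pi)=H^\pi(s)\,\delta$, and the bound follows. $\square$

It remains to choose the state.

**Theorem 1.** *In a finite discounted MDP, let the tabular policy $\pi$ be a local optimum or a stationary point of $J$.*

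*(i) If $\pi$ visits every state, then $\pi$ is optimal.*

*(ii) If $\pi$ visits every state that a policy $\sigma$ visits, then $J(\pi)\ge J(\sigma)$.*

*Proof.* If (i) fails, take a policy $\sigma$ whose value exceeds that of $\pi$ at some state, and let $s$ maximize $v^\sigma-v^\pi$ over $\mathcal S$. If (ii) fails, let $s$ maximize $v^\sigma-v^\pi$ over the states that $\sigma$ visits. These include the support of $d^0$ and all $\sigma$-successors of $s$.

In either case the maximum is positive, Lemma 1 applies at $s$, and $H^\pi(s)>0$. So there is a constant $c>0$ with

$$
J(\rho_\alpha)\ge J(\pi)+c\,\alpha\qquad\text{for all }\alpha\in[0,1]. \tag{3}
$$

Since $\rho_\alpha=\pi+\alpha(\rho_1-\pi)$, letting $\alpha\downarrow0$ shows that $\pi$ is neither a local optimum nor stationary, a contradiction. $\square$

Optimal policies maximize $J$, and maximizers are both local optima and stationary points. When every policy visits every state, for example when $d^0$ has full support, part (i) therefore shows that these four notions coincide. This is Theorem 1 of Xie et al. [n.d.].[2] For $\pi$ to maximize $J$, part (ii) requires only that it visit the states that one optimal policy visits.

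The same path handles tabular softmax policies, $\pi_\theta(a|s)\propto\exp(\theta_{s,a})$, with no assumption on $d^0$. Suppose that $J(\sigma)>J(\pi_\theta)$. Every action has positive probability under $\pi_\theta$, so $\pi_\theta$ visits every state that $\sigma$ visits. The proof of (ii) then supplies a state $s$ for which (3) holds with $\pi=\pi_\theta$. For $\alpha\in[0,1)$, change only the parameters at $s$, to

$$
\theta_{s,a}(\alpha)\coloneqq\theta_{s,a}+\log\left(1-\alpha+\alpha\,\frac{\sigma(a|s)}{\pi_\theta(a|s)}\right).
$$

This is a smooth curve with $\theta(0)=\theta$ and $\pi_{\theta(\alpha)}=\rho_\alpha$. By (3), $\theta$ is not a local maximizer of $J(\pi_\theta)$, and $\nabla_\theta J(\pi_\theta)\ne0$.

The proof is now finished, and we close by showing that the visitation condition is forced. Let $\gamma=1/2$. In the initial state, the agent either stops with reward $0$ or, with probability $p$, moves to a second state with reward $-1$. There it takes an action of reward $4$ with probability $u$, or else an action of reward $0$, and stops. (To stop is to enter an absorbing state with no reward.) Then $J=p(2u-1)$. The policy $p=u=0$ is a local optimum, and hence stationary, with $J=0$, while $p=u=1$ has $J=1$.

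Examples of this kind are known; see Bhandari and Russo [2024] and Peng [2026]. The same construction works for any dynamics in which policies can differ in the states they visit.

**Proposition 1.** *Fix $\mathcal S$, $\mathcal A$, $P$, $d^0$, and $\gamma$. The local optima and stationary points of $J$ over tabular policies are global maximizers for every reward function if and only if all policies visit the same states.*

*Proof.* Sufficiency is Theorem 1(ii). For necessity, let $\mathcal V$ be the set of states that $\pi$ visits, and suppose that $\sigma$ visits a state outside $\mathcal V$. Then $\gamma>0$ and $|\mathcal A|\ge2$. Changing $\pi$ outside $\mathcal V$ does not change $\mathcal V$, so we may assume that $\pi$ takes action $1$ there.

Call $(s,a)$ an *exit* if $s\in\mathcal V$ and $P(s,a,x)>0$ for some $x\notin\mathcal V$. Give reward $-1$ to exits, reward $M>0$ to action $2$ outside $\mathcal V$, and reward $0$ to all other pairs. Since $\pi$ takes no exits, $J(\pi)=0$.

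Consider any policy that takes action $2$ with probability at most $(1-\gamma)/M$ in each state outside $\mathcal V$, and let $N$ be its expected discounted number of exits. All time outside $\mathcal V$ comes after the first exit, so the expected discounted time spent there is at most $N/(1-\gamma)$. The return is therefore at most $-N+N=0$, and so $\pi$ is a local optimum.

On the other hand, the policy that follows $\sigma$ on $\mathcal V$ and takes action $2$ elsewhere leaves $\mathcal V$ with positive probability. Its return is positive when $M$ is large enough, so $\pi$ is then not a global maximizer. $\square$

[2] The rate of ascent in their proof is also recovered, by keeping the factor $1/(1-\beta)$ in Lemma 1. As $\alpha\downarrow0$, $\beta$ tends to $\beta_0=\mathbf E[\gamma^{T}\mid S_0=s,\pi]$, where $T\ge1$ is the first return time to $s$. Summing over successive visits to $s$ gives $H^\pi(s)/(1-\beta_0)=\sum_{t}\gamma^t\Pr(S_t=s\mid\pi)=d^\pi(s)$. The slope of $J(\rho_\alpha)$ at $0$ is thus at least $(1-\gamma)\,d^\pi(s)\,m$, and $m\ge J(\sigma)-J(\pi)$ for either choice of $s$ in the proof of Theorem 1.

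## References

Agarwal, A., Kakade, S. M., Lee, J. D., and Mahajan, G. (2021). On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *Journal of Machine Learning Research*, 22.

Bhandari, J. and Russo, D. (2024). Global optimality guarantees for policy gradient methods. *Operations Research*. arXiv:1906.01786.

Dadashi, R., Ali Taïga, A., Le Roux, N., Schuurmans, D., and Bellemare, M. G. (2019). The value function polytope in reinforcement learning. In *International Conference on Machine Learning*. arXiv:1901.11524.

Hu, J., Yu, Z., and Xia, L. (2026). Policy optimization in finite-horizon Markov decision processes. *arXiv preprint arXiv:2612.26733*.

Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. In *International Conference on Machine Learning*.

Mansour, Y. and Singh, S. (1999). On the complexity of policy iteration. In *Uncertainty in Artificial Intelligence*.

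Müller, J. and Montúfar, G. (2022). The geometry of memoryless stochastic policy optimization in infinite-horizon POMDPs. In *International Conference on Learning Representations*. arXiv:2110.07409.

Peng, Z. (2026). Markovian nonconvex ADMM for reinforcement learning: Bellman-resolvent stability beyond smooth blocks. *arXiv preprint arXiv:2609.36859*.

Scherrer, B. (2016). Improved and generalized upper bounds on the complexity of policy iteration. *Mathematics of Operations Research*. arXiv:1306.0386.

Scherrer, B. and Geist, M. (2013). Policy search: Any local optimum enjoys a global performance guarantee. *arXiv preprint arXiv:1306.1520*.

Sutton, R. S., McAllester, D. A., Singh, S. P., and Mansour, Y. (2000). Policy gradient methods for reinforcement learning with function approximation. In *Advances in Neural Information Processing Systems*.

Thomas, P. S. (2014). Bias in natural actor-critic algorithms. In *International Conference on Machine Learning*.

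Xie, T., Bai, Y., and Thomas, P. S. (n.d.). Policy gradient has no spurious local optima. Manuscript.

Ye, Y. (2011). The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Mathematics of Operations Research*, 36(4):593–603.

Zhang, J., Koppel, A., Bedi, A. S., Szepesvári, C., and Wang, M. (2020). Variational policy gradient method for reinforcement learning with general utilities. In *Advances in Neural Information Processing Systems*. arXiv:2007.02151.
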